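\documentclass{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hspace*{\fill}$\dashv$\par\medskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\crk}{\operatorname{cr}}
\newcommand{\ab}{\operatorname{ab}}
\newcommand{\val}{\operatorname{val}}
\title{Definability and representation theorems for extended contact algebras over closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine what a quantifier-free formula about regions, built from the Boolean operations, covering and connectedness, can say about a closed connected piecewise linear manifold of dimension at least $3$.
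In each such dimension, the classes defined by the satisfiability of a formula are exactly the recursively enumerable classes that contain a manifold $M$ whenever they contain the target of a $\pi_1$-surjective map from $M$.
We deduce when the algebra of regions of one of these manifolds embeds in that of another with connectedness preserved, when two of them have the same logic, and which classes of them have a decidable logic.
\end{abstract}

\section{Introduction}

De Laguna~\cite{dL} and Whitehead~\cite{Wh} proposed to describe space through extended bodies and the ways in which they touch.
In the modern form of this proposal, regions are the regular closed subsets of a topological space, and one studies their Boolean algebra together with the relation of contact.
Contact does not suffice to define, in all spaces, the regions with a connected interior.
Ivanova~\cite{Iv} therefore replaced it by a ternary relation of covering and obtained the extended contact algebras.

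Work on these algebras has followed two lines.
The first concerns representation, in topological spaces~\cite{DV,DW,Iv} or in relational structures.
Balbiani and Ivanova~\cite{BI} represent finite extended contact algebras by two equivalence relations while preserving internal connectedness, and they ask whether the known axiomatizability and decidability results carry over to the extended setting.
The second line concerns quantifier-free logics~\cite{BTV}.
With contact alone, every Euclidean space has the logic of the class of all connected spaces~\cite{WZ}.
When connectedness of regions is added, the logic of that class remains decidable~\cite{KPWZ}, whereas the logics of the plane and of the polyhedra of $\mathbb{R}^n$, $n\geq2$, are undecidable~\cite{KNPZ}.
Thus the richer language detects something about the ambient space.
We know of no earlier description of what it detects.
The first-order theory of the homeomorphism group determines a compact connected manifold~\cite{KKN}, but that is a far stronger language.

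This paper gives an exact description for {\it closed connected piecewise linear manifolds of dimension at least $3$}, which we simply call {\it manifolds}.
Write $M\succeq N$ when some continuous map from $M$ to $N$ is surjective on fundamental groups.
Our results are the following.
\begin{itemize}
\item {\it Definability.}
A class of $n$-manifolds consists of those in which some fixed formula is satisfiable iff it is recursively enumerable and upward closed under $\succeq$ among $n$-manifolds (Theorem~\ref{thm:main} and Proposition~\ref{prop:fixed}).
For instance, one formula is valid in the $3$-sphere and in no other $3$-manifold.
\item {\it Representation.}
The algebra of all regions of $N$ embeds in that of $M$, with covering and connectedness preserved, iff every formula satisfiable in $N$ is satisfiable in $M$, iff $M\succeq N$ (Proposition~\ref{prop:classification}).
\item {\it Decidability.}
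The logic of a nonempty class of manifolds is decidable if their fundamental groups have free quotients of unbounded rank.
Otherwise it is not even recursively enumerable (Proposition~\ref{prop:dichotomy}).
\end{itemize}
The last result answers the question of~\cite{BI} for classes of manifolds, when internal connectedness belongs to the language.

Upward closure is a quick consequence of a theorem of Walsh~\cite{Wa} on monotone open maps.
The main work is the converse, where finitely many regions have to describe a map to any one of infinitely many complexes.
We use the theorems of Higman~\cite{Hi} and Mihailova~\cite{Mi} to check a computation along a path.
The closest earlier idea is the use of unicoherence in~\cite{KNPZ} to make a graph of components into a tree.
In our situation such graphs have cycles, which corrupt the data being checked, and the construction must tolerate a bounded number of errors.

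Section~\ref{sec:prelim} fixes the terminology.
Section~\ref{sec:rep} contains a topological and a relational representation.
Section~\ref{sec:systems} translates conditions on graphs into formulas.
We prove the definability theorem in Section~\ref{sec:def} and draw its consequences in Section~\ref{sec:logics}.
The claims are proved in the Annex.

\section{Regions, formulas and manifolds}\label{sec:prelim}

This section introduces the algebras, the language and the spaces with which we work.

\subsection{Covering and connectedness}

A {\it region} of a topological space $X$ is a set $A$ with $A=\Cl(\Int(A))$.
The regions form a Boolean algebra $RC(X)$, with union as join and with complement $A^\star=\Cl(X\setminus A)$.
We put
\begin{itemize}
\item $(A,B)\vdash D$ iff $A\cap B\subseteq D$ ({\it covering}),
\item $c(A)$ iff $A$ is connected,
\item $c^\circ(A)$ iff $\Int(A)$ is connected ({\it internal connectedness}).
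\end{itemize}
With $\vdash$, the algebra $RC(X)$ is an extended contact algebra.
Contact $C(A,B)$ is the negation of $(A,B)\vdash0$.
In every space, a failure of connectedness has witnesses~\cite{BI,KPWZ}:
\begin{description}
\item[$(W_1)$] $c(A)$ fails iff $A=B\cup D$ for some nonzero regions with $(B,D)\vdash0$,
\item[$(W_2)$] $c^\circ(A)$ fails iff $A=B\cup D$ for some nonzero regions with $(B,D)\vdash A^\star$.
\end{description}
A Boolean embedding of $RC(Y)$ in $RC(X)$ is {\it faithful} if it preserves and reflects $\vdash$, $c$ and $c^\circ$.

\subsection{Formulas}

{\it Terms} are built from variables with the Boolean operations.
{\it Formulas} are propositional combinations of expressions $s=t$, $(s,t)\vdash u$, $c(s)$ and $c^\circ(s)$, where $s,t,u$ are terms.
A formula is {\it satisfiable in $X$} if it holds under some assignment of regions of $X$ to its variables, and {\it valid in $X$} if it holds under all of them.
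The {\it logic} of a class of spaces is the set of formulas valid in all its members.
A formula is {\it simple} if it is a conjunction of formulas $s=1$, $s\neq0$, $\neg C(s,t)$ and $c^\circ(s)$.

\subsection{Manifolds and complexes}

A {\it complex} is a nonempty finite connected simplicial complex, identified with its realization.
Manifolds, in the sense fixed in the introduction, are complexes.
For complexes $X$ and $K$, we write $X\succeq K$ if some continuous map $X\to K$ is surjective on $\pi_1$.
This relation is transitive and depends only on homotopy types.

The {\it corank} $\crk(X)$ is the largest rank of a free quotient of $\pi_1(X)$.
If $X\succeq K$ then $\crk(X)\geq\crk(K)$.
If $\crk(X)\geq r$ and $\pi_1(K)$ has $r$ generators then $X\succeq K$, by a map that factors through a wedge of $r$ circles.

\subsection{Graphs}

Graphs are undirected and {\it reflexive}.
Hence a walk may pause, and a homomorphism may collapse an edge.
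A set of vertices is connected if it induces a connected subgraph.
In a product of graphs, two tuples are adjacent iff they are adjacent in every coordinate.
We denote by $|G|$ the simplicial complex whose simplices are the nonempty cliques of $G$.

A vertex $u$ is {\it dominated} by a vertex $v\neq u$ if every vertex adjacent to $u$ is adjacent to $v$.
Deleting a dominated vertex does not change the homotopy type of $|G|$, since its link is a cone.
By repeated deletions, $|G\times C|\simeq|G|$ for finite $G$ and $C$ whenever $C$ is a tree or has a vertex adjacent to all its vertices.

\section{Representations over manifolds}\label{sec:rep}

In this section, we show that satisfiability travels upwards along $\succeq$ and that it always has a finite witness.

\subsection{Topological representation}

\begin{lemma}\label{lem:open}
If $f:X\to Y$ is a continuous open surjection with connected fibres, then $A\mapsto f^{-1}(A)$ is a faithful embedding of $RC(Y)$ in $RC(X)$.
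\end{lemma}
\begin{proof}
As $f$ is continuous and open, $f^{-1}$ commutes with closure and interior.
As $f$ is onto, $f^{-1}$ preserves and reflects inclusions.
For each $E\subseteq Y$, the restriction $f^{-1}(E)\to E$ is an open surjection with connected fibres, so $f^{-1}(E)$ is connected iff $E$ is.
\end{proof}

We use the following theorem of Walsh~\cite{Wa}.
{\it A $\pi_1$-surjective map from a closed connected piecewise linear manifold of dimension at least $3$ to a compact connected polyhedron is homotopic to an open surjection with connected fibres.}
The dimension of the polyhedron is arbitrary.
Together with Lemma~\ref{lem:open}, this gives

\begin{proposition}\label{prop:walsh}
Let $M$ be a manifold and $K$ a complex with $M\succeq K$.
Then $RC(K)$ embeds faithfully in $RC(M)$.
In particular, every formula satisfiable in $K$ is satisfiable in $M$.
\end{proposition}

\subsection{Relational representation}

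We regard a finite poset $P$ as a space whose open sets are the down-sets, and we write $|P|$ for its order complex.
Let $\mu:|P|\to P$ send each point to the least element of its support.
McCord~\cite{Mc} proved that $\mu$ is a weak homotopy equivalence.
Item~$(1)$ below is a filtration argument of the kind used in~\cite{KPWZ}.
Item~$(2)$ adds control of the fundamental group.

\begin{proposition}\label{prop:finite}
From a formula $\varphi$ one can compute a number $d$ such that:
\begin{enumerate}
\item if $\varphi$ is satisfiable in a connected space, it is satisfiable in a connected poset with at most $2^d$ elements;
\item if $\varphi$ is satisfiable in a complex $X$, it is satisfiable in a finite connected poset $P$ with $\dim|P|<d$ and $X\succeq|P|$;
\item if $\varphi$ is satisfiable in a finite poset $P$, it is satisfiable in $|P|$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take an assignment satisfying $\varphi$ in a connected space $X$.
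Consider the subalgebra generated by the values of the variables and by witnesses $(W_1)$, $(W_2)$ for those subformulas $c(s)$, $c^\circ(s)$ that are false.
The size of its set $V$ of atoms has a computable bound $d$.
We identify its elements with subsets of $V$.
The {\it type} of $x\in X$ is $\tau(x)=\{a\in V:x\in a\}$.
Since atoms are closed, $\tau(y)\subseteq\tau(x)$ for all $y$ near $x$.

Let $\mathcal{O}$ be a finite open cover of $X$.
Let $p:X\to P$ be the quotient by the equivalence relation generated by the pairs of points that have the same type and lie in a common member of $\mathcal{O}$.
Then $P$ is finite and $\tau$ is defined on $P$.
Order $P$ by the transitive closure of the relations $p(x)\leq p(y)$, where $x,y$ lie in a common member of $\mathcal{O}$ and $\tau(x)\subseteq\tau(y)$.
Such a relation between distinct elements strictly increases the type.
Hence $P$ is a poset with $\dim|P|<d$.
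The map $p$ is continuous, so $P$ is connected.

If $a\in\tau(x)$, every neighbourhood of $x$ meets $\Int(a)$, whose points have type $\{a\}$.
So $p(x)$ lies above an element of type $\{a\}$.
It follows that for $A\subseteq V$, the set $A_P=\{e\in P:\tau(e)\cap A\neq\emptyset\}$ is a region with interior $\{e:\tau(e)\subseteq A\}$, and that $A\mapsto A_P$ is a Boolean embedding.
This embedding preserves and reflects covering, because $X$ and $P$ have the same types.
As $p$ maps $A$ onto $A_P$ and $\Int(A)$ onto $\Int(A_P)$, true subformulas $c(s)$ and $c^\circ(s)$ remain true.
False ones remain false thanks to their witnesses.
Thus $\varphi$ is satisfiable in $P$.

$(1)$ Take $\mathcal{O}=\{X\}$.

$(2)$ By compactness, choose $\mathcal{O}$ so that each $O\in\mathcal{O}$ is path connected and has a point $x_O$ whose type contains all types occurring in $O$.
Then $p(O)$ lies in the down-set of $p(x_O)$, which is contractible.
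Every loop in $P$ is homotopic to an edge loop $p(x_0),\ldots,p(x_k)$ with $x_k=x_0$, in which any two consecutive points $x_i,x_{i+1}$ have comparable types and lie in a common $O\in\mathcal{O}$.
Join these two points by a path in $O$.
Its image is homotopic to the corresponding edge, as both lie in one contractible set.
So $p$ is surjective on $\pi_1$.
Since $X$ is a complex, $p$ lifts through $\mu$ up to homotopy, and $X\succeq|P|$.

$(3)$ The map $\mu$ is open, since it sends each small neighbourhood of a point $x$ onto the down-set of $\mu(x)$.
Its fibre over $e$ is star-shaped around the vertex $e$.
Apply Lemma~\ref{lem:open}.
\end{proof}

\section{Systems of conditions on graphs}\label{sec:systems}

Rather than write formulas directly, we shall write conditions on graphs.
A {\it system} consists of a finite graph $Y$ and finitely many conditions.
A {\it solution} is a nonempty finite connected graph $G$ with a homomorphism $t:G\to Y$ that satisfies them.
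For $S\subseteq Y$, put $G_S=t^{-1}(S)$.

An {\it automaton} is a finite graph $\mathcal{A}$ with two distinguished vertices {\it in} and {\it out}, possibly equal, and with a set $Y_q\subseteq Y$ for each vertex $q$.
It {\it accepts} a walk $u_0,\ldots,u_k$ of $G$ if it has a walk $q_0,\ldots,q_k$ from {\it in} to {\it out} such that $t(u_i)\in Y_{q_i}$ for all $i$.
Conditions are of two kinds, where $S,T\subseteq Y$:
\begin{itemize}
\item a {\it connectedness condition} says that $G_S$ is nonempty and connected;
\item a {\it path condition} says that from every vertex of $G_S$ some walk accepted by $\mathcal{A}$ leads to $G_T$.
\end{itemize}
If $\mathcal{A}$ has a single vertex, with set $A\subseteq Y$, the path condition says that every vertex of $G_S$ is joined to $G_T$ within $G_A$.

We allow ourselves some abbreviations.
A system may have several unknown homomorphisms: take a product for $Y$.
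It may have unknown sets of vertices: these are homomorphisms to the complete graph on two vertices.
It may restrict the values that the unknowns take together at a vertex: pass to an induced subgraph of $Y$.
Finally, a path condition may ask for a concatenation of walks accepted by $\mathcal{A}_1,\ldots,\mathcal{A}_k$: introduce unknown sets for the ends of the successive pieces.

\begin{proposition}\label{prop:systems}
From a system one can compute a simple formula $\varphi$ such that, for every manifold $M$, $\varphi$ is satisfiable in $M$ iff $M\succeq|G|$ for some solution $G$.
\end{proposition}
\begin{proof}
We first remove the path conditions.

\begin{lemma}\label{lem:elim}
From a system one can compute a system with connectedness conditions only whose solutions $G$ give the same homotopy types $|G|$.
\end{lemma}
\begin{proof}
We replace one condition at a time.
Each solution of the new system will solve the old one.
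Each solution $G$ of the old one will give a solution $G\times C$ of the new one, with $|G\times C|\simeq|G|$.
The other conditions cause no difficulty: as $C$ is connected, they pass from $G$ to $G\times C$ through the projection.

Consider a path condition given by $S$, $T$ and an automaton $\mathcal{A}$ with several vertices.
Let $C$ be $\mathcal{A}$ with a new vertex adjacent to all vertices, and add an unknown homomorphism $q:G\to C$.
Replace the condition by two conditions with one-vertex automata:
\begin{itemize}
\item every vertex of $G_S$ is joined within $G_{Y_{\mathit{in}}}$ to a vertex of $G_S$ where $q=\mathit{in}$;
\item every vertex of $G_S$ where $q=\mathit{in}$ is joined, within the set of all $u$ such that $q(u)\in\mathcal{A}$ and $t(u)\in Y_{q(u)}$, to a vertex of $G_T$ where $q=\mathit{out}$.
\end{itemize}
The concatenation of two such walks is accepted by $\mathcal{A}$.
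Conversely, if $G$ satisfies the old condition, then $G\times C$ satisfies the new ones with $q$ the second projection.

Now consider the condition that every vertex of $G_S$ is joined to $G_T$ within $G_A$.
We may assume $T\subseteq A$.
Let $C$ be the path with vertices $1,2,3,4$.
Add an unknown $q:G\to C$ and an unknown set $Z$ with $G_S\subseteq Z\subseteq G_A$.
Require the following four sets to be nonempty and connected:
\begin{gather*}
\{q=4\},\qquad (Z\cap\{q\leq2\})\cup G_T\cup\{q=4\},\\
\{q=1\},\qquad (Z\cap\{q\geq3\})\cup G_T\cup\{q=1\}.
\end{gather*}
Let $u\in G_S$, with $q(u)\leq2$ by symmetry.
There is a walk in the second set from $u$ to $\{q=4\}$.
Its first vertex where $q=3$ belongs to $G_T$, and the earlier ones belong to $Z\cup G_T\subseteq G_A$.
So the old condition holds.
Conversely, suppose it holds in $G$, and let $Z_0$ be the set of vertices joined to $G_T$ within $G_A$.
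The new conditions then hold in $G\times C$ with $Z=Z_0\times C$ and $q$ the second projection.
\end{proof}

So assume that there are only connectedness conditions.
Take a variable $x_y$ for each $y\in Y$, and put $x_S=\bigcup_{y\in S}x_y$.
Let $\varphi$ be the conjunction of $x_Y=1$, of $\neg C(x_y,x_{y'})$ for all nonadjacent $y,y'$, and of $x_S\neq0$ and $c^\circ(x_S)$ for each set $S$ named in a condition.

Suppose $G$ is a solution with $k$ vertices and $M\succeq|G|$.
For $u\in G$, let $O_u$ be the set of points of $|G|$ whose barycentric coordinate at $u$ exceeds $1/(k+1)$.
These connected open sets cover $|G|$.
They meet when their indices are adjacent, and otherwise their closures are disjoint.
Interpret $x_y$ as the union of the sets $\Cl(O_u)$ with $t(u)=y$.
If $G_S$ is connected, then $x_S$ has a dense connected open subset, so its interior is connected.
Thus $\varphi$ is satisfiable in $|G|$, and in $M$ by Proposition~\ref{prop:walsh}.

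Conversely, suppose regions $x_y$ of $M$ satisfy $\varphi$.
Cover $M$ by finitely many nonempty connected open sets, so small that the union of two intersecting ones never meets two disjoint regions $x_y,x_{y'}$.
The vertices of $G$ are the pairs $(O,y)$ where $O$ belongs to the cover and meets $x_y$.
Two vertices are adjacent if their open sets meet.
Then $G$ is connected and $t(O,y)=y$ is a homomorphism.
If $x_S$ is nonempty and connected, so is $G_S$, since the open sets of its vertices cover $x_S$ and each of them meets $x_S$.
Hence $G$ is a solution.

A partition of unity indexed by the vertices of $G$ gives a map $M\to|G|$, which sends the open set of each vertex into the closed star of that vertex.
Given a closed walk of $G$, choose a point in each intersection of consecutive open sets and join successive points within these sets.
The image of the resulting loop is homotopic to the walk.
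So $M\succeq|G|$.
\end{proof}

\section{Definable classes of manifolds}\label{sec:def}

The next proposition is the heart of the paper.

\begin{proposition}\label{prop:core}
Given integers $n,r\geq1$ and an algorithm that lists a possibly empty family $\mathcal{K}$ of complexes of dimension at most $n$, one can compute a simple formula $\varphi$ such that for every manifold $M$:
\begin{enumerate}
\item if $M\succeq K$ for some $K\in\mathcal{K}$, then $\varphi$ is satisfiable in $M$;
\item if $\varphi$ is satisfiable in $M$ and $\crk(M)<r$, then $M\succeq K$ for some $K\in\mathcal{K}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We build a system in which every vertex of a solution carries the names of the vertices of a simplex.
Names are held in registers with values in a free group, and are read along walks from a base point.
Different walks may read different names, but the bound on the corank will imply that few names are affected.

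\medskip\noindent{\it The target graph.}
Put $b=2r(n+3)+1$.
For a nonempty set $E$ of vertices of a graph $B$, let $B/E$ be the graph obtained by identifying the members of $E$ to one vertex $*$.

\begin{claim}\label{cl:subdivision}
From $n$ and $b$ one can compute $k\geq1$ with the following property.
If $B$ is the $1$-skeleton of the $k$-th barycentric subdivision of a complex of dimension at most $n$, and $E$ is a nonempty set of at most $b$ vertices, then the quotient map $|B|\to|B/E|$ has a left homotopy inverse.
\end{claim}

For $K\in\mathcal{K}$, let $B_K$ be this graph, so that $|B_K|=K$.
Each vertex is the barycentre of a simplex of the preceding subdivision, whose dimension we call its {\it colour}.
Distinct adjacent vertices have distinct colours in $\{0,\ldots,n\}$.
Choose a vertex $o$ of colour $0$.
Choose a closed walk $v_0,\ldots,v_\ell$ at $o$ which runs through a list of loops generating $\pi_1(K,o)$ and then pauses for one step.
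For each $a\in\{0,\ldots,4r\}$, add a path of new vertices $w^a_0,\ldots,w^a_\ell$, called {\it tour $a$}.
Join $w^a_j$ to $v_{j-1}$, $v_j$ and $v_{j+1}$, whenever these exist.
Call the resulting graph $H_K$.
As $w^a_j$ is dominated by $v_j$, we have $|H_K|\simeq K$.

Rename the vertices effectively by natural numbers, so that $o=0$ in every $H_K$ and these graphs are otherwise disjoint.
Let $H$ be their union.
We give each vertex of $H$ a {\it sort} and a {\it register}.
\begin{itemize}
\item The vertex $o$ has a sort of its own, and register $0$.
\item Any other vertex of $B_K$ has its colour as both sort and register.
\item The sort of $w^a_j$ records $a$, the parity of $j$, and which of the statements $j=0$, $j=\ell$ and $v_j=o$ hold.
Its register is $n+1$ if $j$ is even and $n+2$ if $j$ is odd.
\end{itemize}
The possible sorts form a finite set depending only on $n$ and $r$.
The sort of $v$ determines its register $\rho(v)$, and distinct vertices of a clique have distinct registers.
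The {\it home vertices} are $o$ and the $w^a_j$ with $v_j=o$.

\medskip\noindent{\it Names.}
Put $m=2r$ and let $F_m$ be the free group on $e_1,\ldots,e_m$.
The {\it name} of a natural number $v$ is $e_1^{v}e_2^{v^2}\cdots e_m^{v^m}$.
Its abelianization is $\nu(v)=(v,v^2,\ldots,v^m)$.
Let $\Phi=(F_m)^{n+3}$, with one factor for each register, and let $\ab:\Phi\to V=(\Z^m)^{n+3}$ be the abelianization.
The {\it code} of a clique $\sigma$ of $H$ is the element of $V$ that has $\nu(v)$ in position $\rho(v)$ for each $v\in\sigma$, and $0$ in the other positions.
For a nonempty set $J$ of sorts, let $R_J$ be the set of codes of the cliques whose set of sorts is $J$.
It is recursively enumerable.

\begin{claim}\label{cl:higman}
From an enumeration of a set $R\subseteq V$ one can compute a finitely presented group $Q$, a homomorphism $\delta:V\to Q$ and subsets $\Gamma_1,\ldots,\Gamma_8$ of $Q$, each a singleton or a finitely generated subgroup, such that for all $z\in V$,
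\[
z\in R\quad\mbox{iff}\quad 1\in\delta(-z)\,\Gamma_1\cdots\Gamma_8.
\]
\end{claim}

Apply this to each $R_J$, and present all the resulting groups as quotients of one free group $F$ of finite rank.
For such a quotient map $\theta:F\to Q$, Mihailova's subgroup
\[
\{(y_1,y_2)\in F\times F:\ \theta(y_1)=\theta(y_2)\}
\]
is finitely generated, by the pairs $(y,y)$ with $y$ a generator and the pairs $(y,1)$ with $y$ a relator~\cite{Mi,LS}.
Let $F'=F^{(1)}*\cdots*F^{(2r)}$ be the free product of $2r$ copies of $F$.

\medskip\noindent{\it Tests.}
The {\it rose} of a free group with a given basis is a wedge of cycles of length $4$, one for each basis element.
Their common vertex is the {\it centre}.
Our system has unknown homomorphisms $f_0,\ldots,f_{n+2}$ from $G$ to the rose of $F_m$, and $g_1,g_2$ from $G$ to the rose of $F'$.
A vertex is {\it at rest} if all of them send it to the centre.
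A walk between vertices at rest has a {\it label} in $\Phi\times F'\times F'$.

Spell each element of this group as a closed walk in the product of the roses, by running through its coordinates one after another.
The automaton of one element is a path from {\it in} to {\it out} that follows this walk.
The automaton of a finite generating set is a wedge of cycles that follow these walks, with $\mathit{in}=\mathit{out}$ at the wedge point.
In both cases, each vertex of the automaton prescribes the values of all $f_c$ and $g_i$.
The label of an accepted walk is the given element in the first case, and belongs to the generated subgroup in the second.

Fix $J$, with its data $Q,\delta,\Gamma_i,\theta$, and fix $j\in\{1,\ldots,2r\}$.
Identify $F$ with $F^{(j)}$, and write $\tilde\gamma$ for a chosen preimage in $F$ of $\gamma\in Q$.
A {\it $(J,j)$-test} is a concatenation of ten walks, accepted in turn by the automata of:
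\begin{itemize}
\item the set of all $(x,\tilde\gamma,1)$, where $x$ is a basis element of a factor of $\Phi$ and $\gamma=\delta(\ab(x))$;
\item for $i=1,\ldots,8$, the element $(1,\tilde\gamma,1)$ if $\Gamma_i$ is a singleton $\{\gamma\}$, and otherwise the set of all $(1,\tilde\gamma,1)$ with $\gamma$ a generator of $\Gamma_i$;
\item the set of all $(1,y_1,y_2)$, where $(y_1,y_2)$ is a generator of Mihailova's subgroup.
\end{itemize}
The label $(x,y_1,y_2)$ of a $(J,j)$-test has the following property:
\begin{description}
\item[$(T)$] $y_1,y_2\in F^{(j)}$, and if $y_1=y_2=1$ then $-\ab(x)\in R_J$.
\end{description}
Indeed, the first nine pieces together have a label $(x,y,1)$ such that $\theta(y)$ belongs to $\delta(\ab(x))\Gamma_1\cdots\Gamma_8$.
The last piece can cancel $(y,1)$ only if $\theta(y)=1$.

\medskip\noindent{\it The system.}
Consider the graph whose vertices are the nonempty sets of sorts, two sets being adjacent when one contains the other.
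We add an unknown homomorphism $I$ from $G$ to this graph.
The sorts in $I(u)$ and their registers are {\it active} at $u$.
We also add unknown sets $U$, $O$ and, for each $J$, $Z_J$.
The conditions are the following.
\begin{description}
\item[$(S_1)$] If register $c$ is active at $u$, then $f_c(u)$ is the centre.
The maps $g_1,g_2$ send $U$ to the centre.
The vertices of $O$ and of each $Z_J$ belong to $U$ and are at rest.
\item[$(S_2)$] $U$ and $O$ are nonempty and connected.
\item[$(S_3)$] Every vertex where $I=J$ is joined to $Z_J$ within $\{I=J\}$.
\item[$(S_4)$] For all $J$ and $j$, from every vertex of $Z_J$ some $(J,j)$-test leads to $O$.
\item[$(S_5)$] For each of the following sets of sorts, the vertices at which some member of the set is active form a nonempty connected set: the sorts of home vertices; for each $a$, the sorts of tour $a$; those of tour $a$ recording $j=0$; those of tour $a$ recording $j=\ell$.
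\end{description}
Let $\varphi$ be the formula that Proposition~\ref{prop:systems} gives for this system.
Since $M\succeq|G|$ implies $\crk(|G|)\leq\crk(M)$, it remains to prove two lemmas.

\begin{lemma}\label{lem:complete}
For each $K\in\mathcal{K}$, the system has a solution $G$ with $|G|\simeq K$.
\end{lemma}
\begin{proof}
The universal cover of a rose is a tree, in which we identify the vertices over the centre with the elements of the free group.
Let $\Delta$ be a ball around $1$ in the tree of $F_m$ that contains the names of all vertices of $H_K$.
Let $\Delta'$ be a ball around $1$ in the tree of $F'$, of a radius to be chosen below.

The vertices of a graph $G_0$ are the pairs $(\sigma,\xi)$, where $\sigma$ is a nonempty clique of $H_K$, $\xi\in\Delta^{n+3}$, and $\xi_{\rho(v)}$ is the name of $v$ for each $v\in\sigma$.
Two pairs are adjacent if their cliques are comparable and their tuples are adjacent.
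Put $G=G_0\times\Delta'\times\Delta'$.

The projection $(\sigma,\xi)\mapsto\sigma$ is a simplicial map from $|G_0|$ to the barycentric subdivision of $|H_K|$.
Consider the preimage of a chain with least element $\sigma_0$.
In it, each $(\sigma,\xi)$ with $\sigma\neq\sigma_0$ is dominated by $(\sigma_0,\xi)$.
Deleting these vertices leaves a product of trees, so the preimage is contractible.
By Quillen's fibre lemma~\cite{Qu}, a simplicial map under which all closed simplices have contractible preimages is a homotopy equivalence.
Hence $|G|\simeq|G_0|\simeq|H_K|\simeq K$.

Let $I$ give the set of sorts of $\sigma$, and let the $f_c$ and $g_i$ be the projections of the tree coordinates to the roses.
Put $U=G_0\times\{1\}\times\{1\}$.
For a clique $\sigma$, let $[\sigma]$ be the vertex of $U$ over $\sigma$ whose inactive registers all hold $1$.
Put $O=\{[\{o\}]\}$, and let $Z_J$ consist of the $[\sigma]$ such that $J$ is the set of sorts of $\sigma$.
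Conditions $(S_1)$--$(S_3)$ are immediate.
Each set of sorts in $(S_5)$ describes a nonempty connected set of vertices of $H_K$.
The vertices of $G$ whose cliques meet such a set form a nonempty connected set, so $(S_5)$ holds.

For $(S_4)$, let $[\sigma]\in Z_J$, with code $z\in R_J$.
If $\sigma'\subseteq\sigma$, we can go from $[\sigma]$ to $[\sigma']$ by shrinking the clique and then resetting the newly inactive registers, one letter at a time.
By such moves and their reverses we go from $[\sigma]$ to $[\{o\}]$.
As the name of $o$ is $1$, the label $x\in\Phi$ of this walk satisfies $\ab(x)=-z$.
Accompany each letter by the motion of $g_1$ that the first automaton prescribes.
This gives the first piece of a test, after which the first $\Delta'$-coordinate represents $\delta(-z)$.
By Claim~\ref{cl:higman}, the next eight pieces can bring this coordinate to some $y$ with $\theta(y)=1$.
Then $(y^{-1},1)$ belongs to Mihailova's subgroup, so the last piece can end in $O$.
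Only finitely many tests are needed, and they do not depend on $\Delta'$.
We choose $\Delta'$ large enough to contain them all.
\end{proof}

\begin{lemma}\label{lem:sound}
If $G$ is a solution and $\crk(|G|)<r$, then $|G|\succeq K$ for some $K\in\mathcal{K}$.
\end{lemma}
\begin{proof}
Fix a base vertex in $O$.
Every homomorphic image of $\pi_1(|G|)$ in a free group is free of rank less than $r$.
In particular, the image $\Lambda_c\subseteq\Z^m$ of $\pi_1(|G|)$ under $f_c$ and abelianization has rank less than $r$.
If $f_c(u)$ is the centre, let $\val_c(u)\in\Z^m/\Lambda_c$ be the class of the word that $f_c$ reads along a walk from the base vertex to $u$.
It does not depend on the walk.
It is constant along any walk that $f_c$ sends to the centre, and so it vanishes on $O$.

\begin{claim}\label{cl:clique}
For each $u\in G$ there is a clique $\sigma(u)$ of $H$ whose set of sorts is $I(u)$ and such that $\val_{\rho(v)}(u)=\nu(v)+\Lambda_{\rho(v)}$ for all $v\in\sigma(u)$.
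\end{claim}

Call a vertex $v$ of $H$ {\it ambiguous} if $\nu(v)-\nu(v')\in\Lambda_{\rho(v)}$ for some natural number $v'\neq v$.

\begin{claim}\label{cl:ambiguous}
Each register has at most $2r$ ambiguous vertices.
\end{claim}

Let $u,u'$ be adjacent, with $I(u)\subseteq I(u')$.
A register active at $u$ has the same value at $u$ and $u'$.
Therefore:
\begin{description}
\item[$(A)$] if $v\in\sigma(u)$, and $v'$ is the vertex of $\sigma(u')$ of the same sort, then $v=v'$ or both are ambiguous.
\end{description}

The tours use two registers, and there are $4r+1$ tour numbers.
So we can fix $a$ such that no vertex of tour $a$, in any $H_K$, is ambiguous.
Let $W$ be the set of vertices of $G$ at which a sort of tour $a$ is active.
For $u\in W$, the clique $\sigma(u)$ contains one vertex, or two consecutive vertices, of such a tour.
Let $w(u)$ be the earliest of them.
By $(A)$, $w$ is a homomorphism from $W$ to the disjoint union of the tours numbered $a$.
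By $(S_5)$, $W$ is nonempty and connected, so $w(W)$ is an interval of tour $a$ in a single $H_K$.
Again by $(S_5)$, this interval contains $w^a_0$ and one of $w^a_{\ell-1},w^a_\ell$.
Thus it contains $w^a_0,\ldots,w^a_{\ell-1}$.
We show that $|G|\succeq K$ for this $K$.

Let $\lambda:H\to B_K$ be the homomorphism that fixes $B_K$, sends each tour vertex of $H_K$ with index $j$ to $v_j$, and sends all other vertices to $o$.
Let $E$ consist of $o$ and the images under $\lambda$ of the ambiguous vertices.
By Claim~\ref{cl:ambiguous}, $E$ has at most $b$ elements.
Let $\kappa:H\to B_K/E$ be $\lambda$ followed by the quotient map.
In the situation of $(A)$, we have $\kappa(\sigma(u))\subseteq\kappa(\sigma(u'))$, and the latter set is a clique.
Hence any choice of $h(u)\in\kappa(\sigma(u))$ defines a homomorphism $h:G\to B_K/E$.
We choose $h(u)=\kappa(w(u))$ when $u\in W$.

Let $D$ be the set of vertices of $G$ at which the sort of a home vertex is active.
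It is connected by $(S_5)$.
For $u\in D$, the clique $\kappa(\sigma(u))$ contains $*$.
So $h$ maps $|D|$ into the closed star of $*$, which is contractible.

Let $v_j,\ldots,v_{j'}$ be one of the generating loops, so that $j\leq j'\leq\ell-1$ and $v_j=v_{j'}=o$.
Choose $u,u'\in W$ with $w(u)=w^a_j$ and $w(u')=w^a_{j'}$.
Both belong to $D$ and are sent to $*$ by $h$.
Take a walk from $u$ to $u'$ in $W$.
Since the tour is a path, the image of this walk under $h$ is homotopic to the image of $v_j,\ldots,v_{j'}$ in $B_K/E$.
Join both ends within $D$ to a fixed vertex of $W$ over $w^a_0$.
This closes the walk without changing the class of its image.

Consequently, the image of $\pi_1(|G|)$ in $\pi_1(|B_K/E|)$ contains the image of $\pi_1(|B_K|)$.
Composing $h$ with the left homotopy inverse of Claim~\ref{cl:subdivision}, we obtain a map $|G|\to K$ that is surjective on $\pi_1$.
\end{proof}

Proposition~\ref{prop:core} follows.
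\end{proof}

A formula {\it defines} the class of all manifolds in which it is satisfiable.

\begin{theorem}\label{thm:main}
For a class $\mathcal{C}$ of closed connected piecewise linear manifolds of dimension at least $3$, the following are equivalent:
\begin{enumerate}
\item some formula defines $\mathcal{C}$;
\item some simple formula defines $\mathcal{C}$;
\item there is a recursively enumerable family $\mathcal{K}$ of complexes of bounded dimension such that $\mathcal{C}=\{M:\ M\succeq K\mbox{ for some }K\in\mathcal{K}\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(2\Rightarrow1)$ is trivial.

$(1\Rightarrow3)$
Let $\varphi$ define $\mathcal{C}$, and take $d$ from Proposition~\ref{prop:finite}.
Let $\mathcal{K}$ consist of the complexes $|P|$ of dimension less than $d$, where $P$ is a finite connected poset in which $\varphi$ is satisfiable.
This family is recursively enumerable.
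It describes $\mathcal{C}$ by Propositions~\ref{prop:walsh} and~\ref{prop:finite}.

$(3\Rightarrow2)$
If $\mathcal{K}$ is empty, use the formula $0=1$.
Otherwise, choose $K_0\in\mathcal{K}$ and $r\geq1$ such that $\pi_1(K_0)$ has $r$ generators.
Take $\varphi$ from Proposition~\ref{prop:core}.
It is satisfiable in every member of $\mathcal{C}$.
Suppose it is satisfiable in $M$.
If $\crk(M)<r$, then $M\in\mathcal{C}$ by that proposition.
If $\crk(M)\geq r$, then $M\succeq K_0$, and again $M\in\mathcal{C}$.
\end{proof}

In a fixed dimension, the auxiliary complexes disappear.
Call a class of manifolds {\it recursively enumerable} if it is given, up to homeomorphism, by an effective list of triangulations.

\begin{proposition}\label{prop:fixed}
Let $n\geq3$ and let $\mathcal{C}$ be a class of $n$-manifolds.
The following are equivalent:
\begin{enumerate}
\item for some formula $\varphi$, $\mathcal{C}$ is the class of $n$-manifolds in which $\varphi$ is satisfiable;
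\item $\mathcal{C}$ is recursively enumerable and contains every $n$-manifold $M$ such that $M\succeq N$ for some $N\in\mathcal{C}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $(2\Rightarrow1)$, apply Theorem~\ref{thm:main} with $\mathcal{K}$ a list of triangulations of the members of $\mathcal{C}$.
For $(1\Rightarrow2)$, upward closure follows from Proposition~\ref{prop:walsh}.
Triangulated $n$-manifolds can be enumerated, by searching for piecewise linear homeomorphisms between their vertex links and the standard sphere.
The relation $\succeq$ can also be enumerated: search for a simplicial map defined on an iterated barycentric subdivision, together with proofs that the generators of the target group lie in its image.
So $\mathcal{C}$ is recursively enumerable by item~$(3)$ of Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
The $3$-manifolds with a nontrivial fundamental group form an upward closed class.
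By Perelman's theorem~\cite{MT}, they are the $3$-manifolds other than $S^3$, and these can be recognized by the algorithm of Rubinstein and Thompson~\cite{Th}.
Hence the negation of some simple formula is valid in $S^3$ and in no other $3$-manifold.
\end{example}

\begin{example}
Fix $n\geq3$ and a recursively enumerable set of finite groups.
Some formula is satisfiable in exactly those $n$-manifolds whose fundamental group has a quotient in this set.
\end{example}

\section{Logics of manifolds}\label{sec:logics}

We now compare the logics of different manifolds and determine which classes have a decidable logic.

\subsection{Embeddings and inclusions of logics}

\begin{proposition}\label{prop:classification}
For manifolds $M$ and $N$, possibly of different dimensions, the following are equivalent:
\begin{enumerate}
\item $RC(N)$ embeds faithfully in $RC(M)$;
\item every formula satisfiable in $N$ is satisfiable in $M$;
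\item $M\succeq N$.
\end{enumerate}
In particular, $M$ and $N$ have the same logic iff $M\succeq N$ and $N\succeq M$.
\end{proposition}
\begin{proof}
$(1\Rightarrow2)$ is clear, and $(3\Rightarrow1)$ is Proposition~\ref{prop:walsh}.
For $(2\Rightarrow3)$, take the formula that Theorem~\ref{thm:main} gives for $\mathcal{K}=\{N\}$.
It is satisfiable in $N$, hence in $M$.
\end{proof}

\begin{example}
All simply connected manifolds have the same logic.
The real projective spaces of dimensions $3,4,\ldots$ have pairwise distinct logics, although their fundamental groups agree: by the Borsuk--Ulam theorem, $\mathbb{RP}^k\succeq\mathbb{RP}^l$ iff $k\leq l$.
Two closed hyperbolic manifolds of dimension at least $3$ with the same logic are isometric.
Indeed, their fundamental groups map onto each other.
Being finitely generated and linear, these groups are Hopfian, so they are isomorphic and Mostow's rigidity theorem~\cite{Mo} applies.
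\end{example}

The bound on the dimension is needed in Proposition~\ref{prop:classification}.
We have $S^2\succeq S^3$.
Yet $S^3$ has five nonoverlapping, nonzero, internally connected regions whose pairwise unions are internally connected, whereas in $S^2$ these would give a planar drawing of the complete graph on five vertices~\cite{KNPZ}.

\subsection{Decidability and axiomatizability}

\begin{proposition}\label{prop:dichotomy}
Let $\mathcal{C}$ be a nonempty class of manifolds.
\begin{enumerate}
\item If the coranks of its members are unbounded, its logic is the logic of all connected spaces and is decidable.
\item If they are bounded, its logic is not recursively enumerable, and so has no recursive axiomatization.
\end{enumerate}
\end{proposition}
\begin{proof}
$(1)$
Let $\varphi$ be satisfiable in a connected space.
By Proposition~\ref{prop:finite}, it is satisfiable in a complex $|P|$.
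Any $M\in\mathcal{C}$ of sufficiently large corank satisfies $M\succeq|P|$, and then $\varphi$ is satisfiable in $M$.
The converse holds because manifolds are connected.
Decidability, known from~\cite{KPWZ}, also follows from item~$(1)$ of Proposition~\ref{prop:finite}.

$(2)$
Let $r$ exceed all the coranks.
Given a Turing machine, consider the algorithm that lists the one-point complex if the machine halts and lists nothing otherwise.
Compute $\varphi$ from it by Proposition~\ref{prop:core}, with $n=1$.
If the machine halts, $\varphi$ is satisfiable in every member of $\mathcal{C}$.
Otherwise it is satisfiable in none.
So $\neg\varphi$ belongs to the logic of $\mathcal{C}$ iff the machine does not halt.
\end{proof}

For each $n\geq3$, the class of all $n$-manifolds falls under item~$(1)$, because it contains the connected sums of copies of $S^1\times S^{n-1}$.
Every single manifold falls under item~$(2)$.

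\section{Conclusion}

On closed connected piecewise linear manifolds of a fixed dimension at least $3$, the quantifier-free language of regions has exactly two limitations: satisfiability is recursively enumerable, and it passes from the target of a $\pi_1$-surjective map to its source.
Three questions remain outside our results.

The first concerns noncompact manifolds.
There, a formula may force infinitely many components~\cite{KNPZ}, and the proof of item~$(2)$ of Proposition~\ref{prop:finite} does not apply.
How much of the structure at infinity does the logic detect?

The second concerns surfaces, for which Walsh's theorem fails.
Which relation should replace $\succeq$ in dimension $2$?

The third concerns quantifiers.
By $(W_2)$, internal connectedness has a universal definition in terms of covering.
How many alternations of quantifiers are needed before the extended contact algebra of a manifold reveals its homotopy type, or its homeomorphism type?

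\section*{Annex}

\noindent{\bf Proof of Claim~\ref{cl:subdivision}.}
Measure distances in the original complex $K$ by the largest difference of barycentric coordinates.
Every point has a coordinate at least $1/(n+1)$.
So every set of diameter less than $1/(n+1)$ lies in the open star of a vertex, which is contractible.
The simplices of the $k$-th subdivision have diameter at most $(n/(n+1))^k$.
Choose $k\geq1$ such that
\[
(3b+2)\left(\frac{n}{n+1}\right)^k<\frac{1}{n+1}.
\]
Let $N$ be the subgraph of $B$ induced by $E$ and its neighbours.
Two vertices in one component of $N$ are joined by a walk of length at most $3b$.
Hence each component of $|N|$ lies in an open star.
Since $K$ is connected, the inclusion of $|N|$ in $|B|=K$ is null-homotopic.

Let $X$ be $|B|$ with a cone over $|N|$ attached, and call its apex $*$.
The null-homotopy gives a retraction $X\to|B|$.
The complex $|B/E|$ is a subcomplex of $X$.
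The quotient map fixes every simplex that misses $E$.
A simplex $\sigma$ that meets $E$ lies in $|N|$, so both $\sigma$ and its image are faces of the simplex $\sigma\cup\{*\}$ of $X$.
Thus the quotient map is homotopic in $X$ to the inclusion of $|B|$.
The restriction of the retraction to $|B/E|$ is the required left homotopy inverse.

\medskip\noindent{\bf Proof of Claim~\ref{cl:higman}.}
Write $V$ multiplicatively inside the group
\[
Q_0=\langle\, V,\alpha,\beta\ \mid\ \beta\mbox{ commutes with }z\alpha z^{-1}\mbox{ for all }z\in R\,\rangle.
\]
This is an HNN extension of $V*\langle\alpha\rangle$ with stable letter $\beta$.
By Britton's lemma~\cite{LS}, $\beta$ commutes with an element of $V*\langle\alpha\rangle$ iff that element lies in the subgroup generated by the $z\alpha z^{-1}$ with $z\in R$.
The elements $z\alpha z^{-1}$, for $z\in V$, are a basis of a free group.
Hence
\[
z\in R\quad\mbox{iff}\quad z\,\alpha\,z^{-1}\,\beta\,z\,\alpha^{-1}\,z^{-1}\,\beta^{-1}=1\mbox{ in }Q_0.
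\]
Higman's theorem~\cite{Hi,LS} effectively embeds each finitely generated group with a recursively enumerable set of relations in a finitely presented group.
Let $Q_1$ be such a group for $Q_0$.
Put $Q=Q_1\times V^4$ and $\delta(z)=(1;z,z,z,z)$.
For $i=1,\ldots,4$, let $A_i$ be the following copy of $V$ in $Q$.
Its element corresponding to $z$ has $z$ in the $i$-th factor $V$ and $0$ in the other three.
Its $Q_1$-coordinate is $z$ if $i$ is odd and $z^{-1}$ if $i$ is even.
Take for $\Gamma_1,\ldots,\Gamma_8$ the sets
\[
A_1,\ \{\alpha\},\ A_2,\ \{\beta\},\ A_3,\ \{\alpha^{-1}\},\ A_4,\ \{\beta^{-1}\}.
\]
A product in $\delta(-z)\Gamma_1\cdots\Gamma_8$ has trivial $V^4$-coordinate iff the element chosen in each $A_i$ corresponds to $z$.
Its $Q_1$-coordinate is then the word displayed above.

\medskip\noindent{\bf Proof of Claim~\ref{cl:clique}.}
Let $J=I(u)$.
The values of the active registers do not change along the walk given by $(S_3)$, so we may assume $u\in Z_J$.
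For $i=1,2$, let $L_i\subseteq F'$ be the image of $\pi_1(|G|)$ under $g_i$.
It has rank less than $r$.
By Kurosh's subgroup theorem~\cite{LS}, the free product of the groups $L_i\cap F^{(j)}$ is a free factor of $L_i$.
So fewer than $r$ of these groups are nontrivial.
As there are $2r$ indices, some $j$ satisfies $L_1\cap F^{(j)}=L_2\cap F^{(j)}=\{1\}$.

By $(S_4)$, take a $(J,j)$-test from $u$ to $O$, with label $(x,y_1,y_2)$.
Join both its ends to the base vertex within $U$.
The maps $g_1,g_2$ are constant on these two walks, so $y_i\in L_i$.
By $(T)$, first $y_1=y_2=1$, and then $-\ab(x)\in R_J$.
Let $\sigma(u)$ be a clique with set of sorts $J$ and code $-\ab(x)$.
The reversed test leads from $O$ to $u$ and reads this code.
Since all values vanish on $O$, the clique $\sigma(u)$ has the required property.

\medskip\noindent{\bf Proof of Claim~\ref{cl:ambiguous}.}
Suppose register $c$ has more than $2r$ ambiguous vertices.
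Call two natural numbers $v,v'$ equivalent if $\nu(v)-\nu(v')\in\Lambda_c$.
More than $2r$ numbers lie in classes with at least two elements.
Taking spanning trees of these classes, we find a forest with exactly $r$ edges, each joining two equivalent numbers, on at most $2r$ vertices.
By Vandermonde's determinant, the images under $\nu$ of at most $2r$ distinct numbers are affinely independent.
So the $r$ differences $\nu(v)-\nu(v')$ along the edges of the forest are linearly independent.
They belong to $\Lambda_c$, whose rank is less than $r$: a contradiction.

\begin{thebibliography}{99}
\bibitem{BI} P.~Balbiani, T.~Ivanova. Representation theorems for extended contact algebras based on equivalence relations. arXiv:1901.10367 (2019).
\bibitem{BTV} P.~Balbiani, T.~Tinchev, D.~Vakarelov. Modal logics for region-based theories of space. {\it Fundamenta Informaticae} 81 (2007) 29--82.
\bibitem{DV} G.~Dimov, D.~Vakarelov. Contact algebras and region-based theory of space: a proximity approach I. {\it Fundamenta Informaticae} 74 (2006) 209--249.
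\bibitem{DW} I.~D\"untsch, M.~Winter. A representation theorem for Boolean contact algebras. {\it Theoretical Computer Science} 347 (2005) 498--512.
\bibitem{Hi} G.~Higman. Subgroups of finitely presented groups. {\it Proceedings of the Royal Society A} 262 (1961) 455--475.
\bibitem{Iv} T.~Ivanova. Extended contact algebras and internal connectedness. {\it Studia Logica} 108 (2020) 239--254.
\bibitem{KKN} S.-h.~Kim, T.~Koberda, J.~de la Nuez Gonz\'alez. First order rigidity of homeomorphism groups of manifolds. arXiv:2302.01481 (2023).
\bibitem{KNPZ} R.~Kontchakov, Y.~Nenov, I.~Pratt-Hartmann, M.~Zakharyaschev. Topological logics with connectedness over Euclidean spaces. {\it ACM Transactions on Computational Logic} 14 (2013). arXiv:1110.4034.
\bibitem{KPWZ} R.~Kontchakov, I.~Pratt-Hartmann, F.~Wolter, M.~Zakharyaschev. Spatial logics with connectedness predicates. {\it Logical Methods in Computer Science} 6(3:7) (2010) 1--43.
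\bibitem{dL} T.~de Laguna. Point, line, and surface, as sets of solids. {\it The Journal of Philosophy} 19 (1922) 449--461.
\bibitem{LS} R.~Lyndon, P.~Schupp. {\it Combinatorial Group Theory.} Springer (1977).
\bibitem{Mc} M.~McCord. Singular homology groups and homotopy groups of finite topological spaces. {\it Duke Mathematical Journal} 33 (1966) 465--474.
\bibitem{Mi} K.~Mihailova. The occurrence problem for direct products of groups. {\it Doklady Akademii Nauk SSSR} 119 (1958) 1103--1105.
\bibitem{MT} J.~Morgan, G.~Tian. {\it Ricci Flow and the Poincar\'e Conjecture.} American Mathematical Society (2007).
\bibitem{Mo} G.~Mostow. {\it Strong Rigidity of Locally Symmetric Spaces.} Princeton University Press (1973).
\bibitem{Qu} D.~Quillen. Homotopy properties of the poset of nontrivial $p$-subgroups of a group. {\it Advances in Mathematics} 28 (1978) 101--128.
\bibitem{Th} A.~Thompson. Thin position and the recognition problem for $S^3$. {\it Mathematical Research Letters} 1 (1994) 613--630.
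\bibitem{Wa} J.~Walsh. Monotone and open mappings on manifolds I. {\it Transactions of the American Mathematical Society} 209 (1975) 419--432.
\bibitem{Wh} A.~N.~Whitehead. {\it Process and Reality.} Macmillan (1929).
\bibitem{WZ} F.~Wolter, M.~Zakharyaschev. Spatial reasoning in RCC-8 with Boolean region terms. In {\it Proceedings of ECAI 2000}, IOS Press (2000).
\end{thebibliography}
\end{document}
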